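\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{\bf Weak Closed-Loop Solvability of Regime Switching Stochastic LQ Problems:
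A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider finite-horizon stochastic linear quadratic (LQ) problems whose coefficient
matrices are deterministic functions of time and of a finite Markov chain. A theorem of Wen,
Li and Xiong asserts that their open-loop solvability is equivalent to the existence of an
optimal feedback that is square-integrable on compact subintervals of $[0,T)$. A scalar
example shows that this is false as stated. We prove, with no extra assumption on the data,
that the equivalence holds when square-integrability is required only on some interval to
the right of each time. The proof reads the feedback off the optimal controls of least norm,
and uses no Riccati equation, backward equation or perturbation. The optimal feedbacks of the
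perturbed problems converge to this feedback on the same intervals. Finally, for an open-loop
solvable problem, the original conclusion holds exactly when the least-norm optimal controls
of the homogeneous problem are bounded locally uniformly in the initial time.

\medskip
\noindent{\bf Key words:} stochastic linear quadratic control, Markovian regime switching,
least-norm control, open-loop solvability, weak closed-loop solvability.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35.

\section{Introduction}

Since the work of Kalman \cite{Kalman} and Wonham \cite{Wonham}, optimal feedbacks for LQ
problems have usually been obtained from Riccati equations; see Yong and Zhou \cite{YZ}.
Ji and Chizeck \cite{JC} treated systems with Markovian jumps, and Chen, Li and Zhou
\cite{CLZ} treated indefinite control weights. Sun and Yong \cite{SY} and Sun, Li and Yong
\cite{SLY} separated open-loop from closed-loop solvability, and found that optimal controls
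can exist when no square-integrable feedback is optimal. Zhang, Li and Xiong \cite{ZLX}
developed the corresponding theory under regime switching.

To represent such controls, Wang, Sun and Yong \cite{WSY} introduced weak closed-loop
strategies, whose gains may be singular. Their method adds a small multiple of the control
energy to the cost, solves the resulting Riccati equation, and passes to the limit. It has
been applied to mean-field problems \cite{SW}, to partial information \cite{LWXZ}, to discrete
time \cite{SWL}, and, by Wen, Li and Xiong \cite{WLX}, to regime switching. The main theorem
of \cite{WLX} is our subject. We first recall its setting.

Let $W$ be a one-dimensional Brownian motion on a complete probability space
$(\Omega,\cF,\Pb)$, and let $\alpha$ be an independent homogeneous Markov chain with finite
state space $\cS$. Write $\F=\{\cF_s\}$ for their augmented natural filtration. The controls
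on $[t,T]$ form the Hilbert space $\cU[t,T]$ of $\F$-progressive $\R^m$-valued processes with
$\|u\|^2=\E\int_t^T|u|^2ds<\infty$. The state equation is
\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad X(t)=x\in\R^n,
\end{equation}
and the cost functional is
\begin{equation}\label{cost}
\begin{aligned}
J(t,x,i;u)=\E\Big[&\ip{GX(T)+2g}{X(T)}\\
&+\int_t^T\big(\ip{QX+2q}{X}+2\ip{SX}{u}+\ip{Ru+2\rho}{u}\big)ds\ \Big|\ \alpha(t)=i\Big].
\end{aligned}
\end{equation}
The matrices $A,B,C,D,Q,S,R$ are deterministic functions evaluated at $(s,\alpha(s))$, and
$G=G(\alpha(T))$. The terms $b,\sigma,g,q,\rho$ may be random.

\medskip
\noindent{\bf Problem (M-SLQ).} Given $(t,x,i)\in[0,T)\times\R^n\times\cS$, minimize
$J(t,x,i;\cdot)$ over $\cU[t,T]$.
\medskip

Setting $b,\sigma,g,q,\rho$ to zero gives the homogeneous Problem (M-SLQ)$^0$. Replacing $R$
by $R+\eps I$ gives the perturbed Problem (M-SLQ)$_\eps$, whose optimal feedback we write as
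$u=\Theta_\eps X+v_\eps$.

Theorem 4.4 of \cite{WLX} makes the following assertion. If Problem (M-SLQ) is open-loop
solvable, then $(\Theta_\eps,v_\eps)$ converges in $L^2$ on $[0,T']$ for every $T'<T$, and the
limit is an optimal feedback on every $[t,T)$. Open-loop solvability would thus be equivalent
to weak closed-loop solvability, which in \cite{WLX} means that there is an optimal feedback
square-integrable on each $[t,T']$. \emph{This statement cannot be proved as it stands,
because it is false.}

\begin{example}\label{counter}
Let $T=2$ and $n=m=1$, let the chain be arbitrary, and take
\[
dX(s)=\one_{[0,1)}(s)u(s)\,ds,\qquad J(t,x,i;u)=\E\big[X(2)^2\mid\alpha(t)=i\big].
\]
For $t<1$, the constant control $-x/(1-t)$ has cost zero. For $t\ge1$, all controls have the
same cost. So the problem is open-loop solvable.

Now let $u=\Theta X+v$ be any feedback that is square-integrable on $[0,1]$. Let $X^1$ and
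$X^0$ be the states it produces from $x=1$ and $x=0$ at time $0$. Then
\[
X^1(2)-X^0(2)=\exp\Big\{\int_0^1\Theta(s,\alpha(s))\,ds\Big\}>0\quad\text{a.s.}
\]
Hence one of the two costs is positive, whereas the strategy $(\Theta,v)=(0,-x)$ has cost zero
at $x$. No weak closed-loop strategy in the sense of \cite{WLX} is therefore optimal on
$[0,2)$. The convergence claim fails as well, since here
$\Theta_\eps(s,i)=-\one_{[0,1)}(s)/(\eps+1-s)$ is unbounded in $L^2(0,1)$.
\end{example}

The gap is in \cite[Proposition 4.2]{WLX}. Convergence is obtained there on intervals
$[t,t+\Delta_t]$, and compactness is invoked to cover $[0,T']$ by finitely many of them. But
such an interval is not a neighborhood of $t$. In Example \ref{counter}, those that begin
before time $1$ must also end before time $1$.

Call a feedback \emph{right-weak} if it is square-integrable on some interval to the right of
each time. Under assumptions (H1)--(H2) below, which cover those of \cite{WLX}, we prove the
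following.
\begin{itemize}
\item Open-loop solvability is equivalent to the existence of optimal right-weak feedbacks.
One explicit pair $(\Theta^*,v^*)$ then serves for all initial times (Theorem \ref{main}).
\item For an open-loop solvable problem, $(\Theta_\eps,v_\eps)\to(\Theta^*,v^*)$ in $L^2$ on an
interval to the right of each time (Theorem \ref{limit}).
\item For an open-loop solvable problem, the conclusion of \cite[Theorem 4.4]{WLX} holds as
printed if and only if the following is true: for each $T'<T$ there is $K$ such that Problem
(M-SLQ)$^0$ has an optimal control of norm at most $K|x|$ from every $(t,x)$ with $t\le T'$
(Theorem \ref{sharp}).
\end{itemize}
So the original theorem is recovered for every problem for which it is true.

The idea is to select the optimal control of least norm. This selection is affine in the
initial state, and it is unchanged if the problem is restarted at a later time $s$. The gain
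at time $s$ is then the initial value of the homogeneous control selected at $s$, and
Lebesgue's differentiation theorem gives this value a meaning. The route in \cite{WLX} needs
the solvability theory for indefinite coupled Riccati equations from \cite{ZLX}, a backward
equation with jumps, a weak compactness argument for the perturbed controls, and Cauchy
estimates for $\Theta_\eps$ and $v_\eps$. We need none of these, and our proofs quote no
theorem of LQ theory.

Several ingredients are borrowed. The operator form of the cost is standard \cite{SLY,ZLX}.
Inverting an averaged state matrix on a short interval is a device of \cite{WSY,WLX}. Feedbacks
were recovered from flows of optimal states, for uniformly convex problems, by Tang \cite{Tang}
and by Sun, Xiong and Yong \cite{SXY}. The limit $\eps\to0$ is Tikhonov regularization
\cite{EHN}.

We also note that Definition 2.5 in the arXiv text of \cite{WSY} dated December 9, 2026 asks
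only for a measurable feedback whose closed-loop system has a solution with admissible
outcome. Example \ref{counter} does not contradict that formulation, and we claim no priority
for the equivalence in that sense without switching. Sections 1--3 of that text, on which our
comparison rests, again proceed through Riccati equations and perturbation. Theorem \ref{main}
with a single regime contains that equivalence, together with uniqueness for the closed-loop
system.

Section 2 fixes assumptions and definitions. Section 3 studies least-norm optimal controls,
Section 4 proves the three theorems, and Section 5 works out examples.

\section{Preliminaries}

Matrices carry the Frobenius norm, $\|\cdot\|$ is used for matrix-valued processes too, and
$e_1,\dots,e_n$ is the standard basis of $\R^n$. For each $i\in\cS$ we assume the following,
with all deterministic function spaces taken over $(0,T)$.

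\medskip
\noindent{\bf (H1)} $A(\cdot,i)\in L^1$, \ $B(\cdot,i),C(\cdot,i)\in L^2$, \
$D(\cdot,i)\in L^\infty$. The processes $b,\sigma$ are progressive, and
$\E\big[(\int_0^T|b|ds)^2+\int_0^T|\sigma|^2ds\big]<\infty$.

\medskip
\noindent{\bf (H2)} $G,Q,R$ are symmetric, $Q(\cdot,i)\in L^1$, \ $S(\cdot,i)\in L^2$, \
$R(\cdot,i)\in L^\infty$. The processes $q,\rho$ are progressive, $g$ is $\cF_T$-measurable, and
$\E\big[|g|^2+(\int_0^T|q|ds)^2+\int_0^T|\rho|^2ds\big]<\infty$.

\medskip
No definiteness is assumed. In \cite{WLX}, $B$ is moreover bounded and $q,\rho$ are functions
of $(s,\alpha(s))$.

So that \eqref{cost} is defined for every $(t,i)$, the law of $\alpha(0)$ is taken to charge
every state. If $\lambda$ is the largest exit rate of the chain and
$p=e^{-\lambda T}\min_i\Pb(\alpha(0)=i)$, then
\begin{equation}\label{chain}
\Pb(\alpha(t)=i)\ge p>0,\qquad \Pb(\alpha(s)\ne\alpha(t))\le\lambda|s-t|,\qquad s,t\in[0,T].
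\end{equation}
Let $\G^s=\{\cG^s_r\}_{r\ge s}$ be the augmented filtration generated by $\alpha(r)$ and
$W(r)-W(s)$, $r\ge s$. Then $\cF_r=\cF_s\vee\cG^s_r$. The \emph{Markov property} says that
$\cF_s$ and $\cG^s_T$ are conditionally independent given $\alpha(s)$.

We use the basic theory of linear stochastic differential equations (see
\cite[Chapter 1]{YZ} and \cite[Proposition 2.1]{SY}). Under (H1), for $u\in\cU[t,T]$ and a
square-integrable $\cF_t$-measurable initial state $\xi$, equation \eqref{state} has a unique
continuous adapted solution, and
\begin{equation}\label{sde}
\E\sup_{[t,T]}|X|^2\le K\,\E\Big[|\xi|^2+\Big(\int_t^T|b|\,ds\Big)^2
+\int_t^T(|\sigma|^2+|u|^2)\,ds\Big],
\end{equation}
with $K$ independent of $t,\xi,u$. We also record that, for deterministic $\Theta$, a continuous
process $Z$ and an interval $I$,
\begin{equation}\label{product}
\E\int_I|\Theta(s,\alpha(s))Z(s)|^2ds\le\sum_{i\in\cS}\int_I|\Theta(s,i)|^2ds\cdot\E\sup_I|Z|^2 .
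\end{equation}

Write $J(t,\xi;u)$ for the cost \eqref{cost} with initial state $\xi$ and without the
conditioning. Then $J(t,x;u)=\sum_i\Pb(\alpha(t)=i)J(t,x,i;u)$, and a control can be chosen
separately on each event $\{\alpha(t)=i\}$. Hence $u$ minimizes $J(t,x;\cdot)$ if and only if it
minimizes $J(t,x,i;\cdot)$ for all $i$, and we may drop $i$ from the definitions.

\begin{definition}[Open-loop]
A minimizer of $J(t,\xi;\cdot)$ is called \emph{optimal for $(t,\xi)$}. Problem (M-SLQ) is
\emph{open-loop solvable} if an optimal control exists for every $(t,x)\in[0,T)\times\R^n$.
\end{definition}

\begin{definition}[Weak and right-weak closed-loop]
Let $\Theta:[t,T)\times\cS\to\R^{m\times n}$ be Borel and let $v$ be an $\R^m$-valued progressive
process. The pair $(\Theta,v)$ is a \emph{strategy} on $[t,T)$ if, for each $x$, exactly one
$u\in\cU[t,T]$ satisfies
\[
u(s)=\Theta(s,\alpha(s))X(s)+v(s)\qquad ds\otimes d\Pb\text{-a.e.},
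\]
where $X$ solves \eqref{state}. This $u$ is the \emph{outcome}. The strategy is \emph{optimal} if
its outcome is optimal for $(t,x)$ for every $x$. It is \emph{square-integrable on $I$} if
$\E\int_I(|\Theta(s,\alpha(s))|^2+|v(s)|^2)ds<\infty$. We call it
\begin{itemize}
\item[(i)] \emph{weak}, if it is square-integrable on $[t,T']$ for every $T'<T$;
\item[(ii)] \emph{right-weak}, if for every $r\in[t,T)$ it is square-integrable on $[r,r')$ for
some $r'>r$.
\end{itemize}
Problem (M-SLQ) is \emph{weakly} (\emph{right-weakly}) \emph{closed-loop solvable} if an optimal
weak (right-weak) strategy exists on every $[t,T)$.
\end{definition}

Both classes contain $(0,u)$ for all $u\in\cU[t,T]$, so optimality within either class is the same
as optimality in our sense. Thus (i) gives the notion of \cite[Definition 2.6]{WLX}. By
\eqref{chain}, the integrability condition on $\Theta$ means that $\Theta(\cdot,i)\in L^2(I)$ for
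every $i$.

\section{Open-Loop Solvability: A Least-Norm Approach}

Throughout this section, (H1)--(H2) hold and Problem (M-SLQ) is open-loop solvable.

Let $Y^{\xi,u}$ solve \eqref{state} with $b=\sigma=0$ and initial state $\xi$ at time $t$. For
$u,w\in\cU[t,T]$, put
\[
\beta_t(\xi,u;w)=\ip{GY^{\xi,u}(T)}{Y^{0,w}(T)}
+\int_t^T\Big(\ip{QY^{\xi,u}+S^\top u}{Y^{0,w}}+\ip{SY^{\xi,u}+Ru}{w}\Big)ds .
\]
By \eqref{sde} and the Riesz theorem, $\E\beta_t(\xi,u;w)=\ip{M_tu+L_t\xi}{w}$ for bounded linear
operators $M_t,L_t$ with values in $\cU[t,T]$, and $M_t$ is self-adjoint. Expanding the cost gives
\[
J(t,\xi;u)=\ip{M_tu}{u}+2\ip{L_t\xi+\ell_t}{u}+J(t,\xi;0),
\]
where $\ell_t\in\cU[t,T]$ does not depend on $(\xi,u)$ and vanishes for Problem (M-SLQ)$^0$. For a
bounded $\cF_t$-measurable scalar $\eta$ we have $Y^{\eta\xi,\eta u}=\eta Y^{\xi,u}$, and so
\begin{equation}\label{commute}
\beta_t(\eta\xi,\eta u;w)=\eta\,\beta_t(\xi,u;w)=\beta_t(\xi,u;\eta w).
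\end{equation}
In particular, $M_t$ and $L_t$ commute with multiplication by $\eta$.

Open-loop solvability forces $M_t\ge0$. The optimal controls for $(t,\xi)$ are therefore the
solutions of
\begin{equation}\label{normal}
M_tu+L_t\xi+\ell_t=0 .
\end{equation}
If there is a solution, then exactly one is orthogonal to $\ker M_t$, namely the one of least norm.
For $\xi=x\in\R^n$, denote it by $u^{t,x}$ and its state by $X^{t,x}$. Define matrix processes
$U^t$ and $\Phi^t$ on $[t,T]$ by
\begin{equation}\label{UPhi}
U^te_k=u^{t,e_k}-u^{t,0},\qquad \Phi^te_k=X^{t,e_k}-X^{t,0},\qquad k=1,\dots,n.
\end{equation}
Then $U^tx$ is the least-norm solution of $M_tw+L_tx=0$. In other words, it is the least-norm
optimal control of Problem (M-SLQ)$^0$, and $\Phi^tx$ is its state.

The first lemma says that $U^s$ also handles random initial states, and that it ignores the past.

\begin{lemma}\label{markov}
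Let $s\in[0,T)$.
\begin{itemize}
\item[\rm(i)] If $\xi\in L^2(\cF_s;\R^n)$, $M_sw+L_s\xi=0$ and $w\perp\ker M_s$, then $w=U^s\xi$.
\item[\rm(ii)] $U^s$ has a $\G^s$-progressive version.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Multiplication by a bounded $\cF_s$-measurable scalar is self-adjoint and commutes with $M_s$,
so it preserves $(\ker M_s)^\perp$. Let $\eta=(1+|\xi|)^{-1}$. Both $\eta w$ and
$\eta U^s\xi=\sum_k(\eta\xi_k)U^se_k$ lie in $(\ker M_s)^\perp$, and $M_s$ maps both to
$-L_s(\eta\xi)$. Hence they are equal.

(ii) Let $\Pi$ be the orthogonal projection of $\cU[s,T]$ onto the closed subspace $\cH$ of
$\G^s$-progressive controls. Take $u,w\in\cH$ and a bounded $\cF_s$-measurable $\eta$, and set
$\bar\eta=\E[\eta\mid\alpha(s)]$. By the Markov property, $\E[\eta\zeta]=\E[\bar\eta\zeta]$ for every
integrable $\cG^s_T$-measurable $\zeta$. The choice $\zeta=\int_s^T\ip{u}{w}dr$ shows that
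$\Pi(\eta w)=\bar\eta w$. Since $Y^{x,u}$ and $Y^{0,w}$ are $\G^s$-adapted, we may also choose
$\zeta=\beta_s(x,u;w)$. By \eqref{commute}, this gives
\[
\ip{M_su+L_sx}{\eta w}=\ip{M_su+L_sx}{\Pi(\eta w)} .
\]
The products $\eta w$ span a dense subspace of $\cU[s,T]$, because step processes are dense and
$\cF_r=\cF_s\vee\cG^s_r$. Hence $M_su+L_sx\in\cH$ for all $u\in\cH$ and $x\in\R^n$. It follows that
$L_sx\in\cH$ and that the self-adjoint operator $M_s$ commutes with $\Pi$. So $\Pi U^sx$ also solves
$M_sw+L_sx=0$. Its norm is at most that of $U^sx$, and therefore $\Pi U^sx=U^sx$.
\end{proof}

For $0<h<T-s$, define the deterministic matrices
\[
\Theta^h(s,i)=\E\Big[\frac1h\int_s^{s+h}U^s(r)\,dr\ \Big|\ \alpha(s)=i\Big].
\]
The next lemma is the main step. It takes the place of the Riccati equation.

\begin{lemma}\label{key}
Let $0\le t'\le t<T$ and $x,x'\in\R^n$. On $[t,T]$, put $w=u^{t,x}-u^{t',x'}$ and
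$Z=X^{t,x}-X^{t',x'}$. Then, for a.e.\ $s\in[t,T)$,
\[
\Theta^h(s,\alpha(s))Z(s)\to w(s)\quad\text{in }L^2(\Omega)\text{ as }h\downarrow0 .
\]
\end{lemma}

\begin{proof}
Fix $s\in[t,T)$. The restriction of $u^{t,x}$ to $[s,T]$ is the least-norm optimal control for
$(s,X^{t,x}(s))$. Otherwise, changing $u^{t,x}$ on $[s,T]$ would either lower its cost, or keep its
cost and lower its norm. The same applies to $u^{t',x'}$. Subtract the two equations \eqref{normal}
at time $s$ and apply Lemma \ref{markov}(i) to get $w=U^sZ(s)$ on $[s,T]$. By Lemma
\ref{markov}(ii) and the Markov property,
\[
\Theta^h(s,\alpha(s))Z(s)=\E\Big[\frac1h\int_s^{s+h}w(r)\,dr\ \Big|\ \cF_s\Big].
\]
By Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions, the average on the right
tends to $w(s)$ in $L^2(\Omega)$ for a.e.\ $s$. As $w(s)$ is $\cF_s$-measurable, the conditional
expectation has the same limit.
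\end{proof}

To cancel the state from this limit, we use the averages
\begin{equation}\label{phipsi}
\phi^t_i(s)=\E\big[\one_{\{\alpha(s)=i\}}\Phi^t(s)\big],\qquad
\psi^t_i(s)=\E\big[\one_{\{\alpha(s)=i\}}U^t(s)\big].
\end{equation}
Note that $\psi^t_i\in L^2(t,T)$.

\begin{lemma}\label{intervals}
There is a nonincreasing function $\delta:[0,\infty)\to(0,\infty)$ such that, for all $t$ and $i$,
the matrix $\phi^t_i$ is invertible with bounded inverse on
\[
I_t=\big[t,\ t+\delta(\|U^t\|)\big)\cap[0,T).
\]
Countably many of the intervals $I_t$ cover $[0,T)$.
\end{lemma}

\begin{proof}
The stochastic integral in the equation for $\Phi^t$ has zero mean given $\cF_t$. Hence
\[
\phi^t_i(s)-\Pb(\alpha(t)=i)\,\mathrm{Id}
=\E\big[(\one_{\{\alpha(s)=i\}}-\one_{\{\alpha(t)=i\}})\Phi^t(s)\big]
+\E\Big[\one_{\{\alpha(t)=i\}}\int_t^s(A\Phi^t+BU^t)\,dr\Big].
\]
Let $a=\lambda+\max_j(|A(\cdot,j)|+|B(\cdot,j)|^2)\in L^1(0,T)$. By \eqref{chain}, \eqref{sde} and the
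Cauchy--Schwarz inequality, the right side has norm at most
$K(1+\|U^t\|)(\int_t^sa\,dr)^{1/2}$, with $K$ independent of $t,s,i$. Choose a nonincreasing
$\delta(\cdot)>0$ such that $K(1+c)(\int_t^sa\,dr)^{1/2}\le p/2$ whenever $s-t\le\delta(c)$. Then
$|\phi^t_i(s)y|\ge\frac p2|y|$ for $s\in I_t$ and $y\in\R^n$.

The covering statement is the Lindel\"of property of the Sorgenfrey line, and we recall its proof.
Let $O$ be the union of the open intervals $I_t\setminus\{t\}$. Countably many of them already cover
$O$. The intervals $I_t$ with $t\in[0,T)\setminus O$ are pairwise disjoint, so there are only
countably many of these as well.
\end{proof}

\section{Weak Closed-Loop Solvability}

We can now prove the corrected equivalence.

\begin{theorem}\label{main}
Under {\rm(H1)--(H2)}, Problem (M-SLQ) is open-loop solvable if and only if it is right-weakly
closed-loop solvable. In that case the limit
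\begin{equation}\label{gain}
\Theta^*(s,i)=\lim_{h\downarrow0}\E\Big[\frac1h\int_s^{s+h}U^s(r)\,dr\ \Big|\ \alpha(s)=i\Big]
\end{equation}
exists for a.e.\ $s$. With $v^*(s)=u^{0,0}(s)-\Theta^*(s,\alpha(s))X^{0,0}(s)$, the pair
$(\Theta^*,v^*)$ is square-integrable on each $I_t$. It is an optimal right-weak strategy on every
$[t,T)$, and its outcome is $u^{t,x}$.
\end{theorem}

\begin{proof}
The outcomes of an optimal strategy are optimal controls, which proves one direction. Conversely,
assume open-loop solvability.

\smallskip
\emph{Step 1: The pair is well defined.} Apply Lemma \ref{key} to the columns \eqref{UPhi}, multiply
by $\one_{\{\alpha(s)=i\}}$ and take expectations. This gives $\Theta^h(s,i)\phi^t_i(s)\to\psi^t_i(s)$
for a.e.\ $s\in[t,T)$. By Lemma \ref{intervals}, the limit \eqref{gain} exists a.e.\ on $I_t$, and there
\begin{equation}\label{ratio}
\Theta^*(\cdot,i)=\psi^t_i\,(\phi^t_i)^{-1}\in L^2(I_t).
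\end{equation}
Since countably many $I_t$ cover $[0,T)$, the function $\Theta^*$ is defined a.e.\ and has a Borel
version. By \eqref{product}, $v^*$ is also square-integrable on each $I_t$.

\smallskip
\emph{Step 2: It produces $u^{t,x}$.} By Step 1 and Lemma \ref{key} with $(t',x')=(0,0)$,
\[
u^{t,x}(s)-u^{0,0}(s)=\Theta^*(s,\alpha(s))\big(X^{t,x}(s)-X^{0,0}(s)\big)
\quad\text{a.s., for a.e.\ }s\in[t,T).
\]
This is the identity $u^{t,x}=\Theta^*X^{t,x}+v^*$.

\smallskip
\emph{Step 3: The outcome is unique.} If two controls satisfy this feedback relation, the difference
$Z$ of their states is continuous and solves
\[
dZ=(A+B\Theta^*)Z\,ds+(C+D\Theta^*)Z\,dW,\qquad Z(t)=0 .
\]
Let $r$ be the largest number in $[t,T]$ such that $Z=0$ on $[t,r]$ a.s. If $r<T$, then on $I_r$ we
have $A+B\Theta^*\in L^1$ and $C+D\Theta^*\in L^2$ in every regime. Uniqueness for linear equations
gives $Z=0$ on $I_r$, a contradiction. So $Z=0$ on $[t,T]$, and the two controls agree.
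\end{proof}

Next we identify $(\Theta^*,v^*)$ as the limit pair sought in \cite{WLX}. Let Problem (M-SLQ) be
open-loop solvable. For $\eps>0$, let $(\Theta_\eps,v_\eps)$ be any pair that is an optimal strategy
of Problem (M-SLQ)$_\eps$ on every $[t,T)$. Such a pair exists by Theorem \ref{main}, since
$M_t+\eps$ is positive and invertible. The pair constructed from Riccati equations in
\cite[Section 3]{WLX} is of this kind.

\begin{theorem}\label{limit}
Let {\rm(H1)--(H2)} hold and let Problem (M-SLQ) be open-loop solvable. Then
\begin{equation}\label{conv}
\lim_{\eps\downarrow0}\E\int_I\Big(|\Theta_\eps(s,\alpha(s))-\Theta^*(s,\alpha(s))|^2
+|v_\eps(s)-v^*(s)|^2\Big)ds=0
\end{equation}
for $I=I_t$ and every $t\in[0,T)$. In particular, $(\Theta_\eps,v_\eps)\to(\Theta^*,v^*)$ in measure on
$[0,T]\times\Omega$.
\end{theorem}

\begin{proof}
By \eqref{normal}, the perturbed optimal control satisfies $(M_t+\eps)u^{t,x}_\eps=M_tu^{t,x}$. Thus
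\[
u^{t,x}-u^{t,x}_\eps=\eps(M_t+\eps)^{-1}u^{t,x}.
\]
The operators $\eps(M_t+\eps)^{-1}$ are contractions, and $\|\eps(M_t+\eps)^{-1}M_tw\|\le\eps\|w\|$.
So they tend to zero pointwise on the closure of the range of $M_t$, which is $(\ker M_t)^\perp$. Hence
$u^{t,x}_\eps\to u^{t,x}$ in $\cU[t,T]$. By \eqref{sde}, the states satisfy
$\E\sup|X^{t,x}_\eps-X^{t,x}|^2\to0$.

Define $\phi^t_{i,\eps}$ and $\psi^t_{i,\eps}$ from the perturbed controls and states by \eqref{UPhi} and
\eqref{phipsi}. Then $\phi^t_{i,\eps}\to\phi^t_i$ uniformly, and $\psi^t_{i,\eps}\to\psi^t_i$ in $L^2(t,T)$.
The term $v_\eps$ cancels in \eqref{UPhi}, so $\psi^t_{i,\eps}=\Theta_\eps(\cdot,i)\phi^t_{i,\eps}$. By Lemma
\ref{intervals}, the matrices $\phi^t_{i,\eps}$ are invertible on $I_t$ for small $\eps$, and their inverses
converge uniformly there. With \eqref{ratio}, this gives
\[
\Theta_\eps(\cdot,i)=\psi^t_{i,\eps}(\phi^t_{i,\eps})^{-1}\longrightarrow
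\psi^t_i(\phi^t_i)^{-1}=\Theta^*(\cdot,i)\quad\text{in }L^2(I_t).
\]
By \eqref{product}, $v_\eps=u^{0,0}_\eps-\Theta_\eps X^{0,0}_\eps$ tends to $v^*$ in $L^2(I_t\times\Omega)$.
Convergence in measure follows from the countable cover.
\end{proof}

\begin{remark}
A reader who takes the Riccati pairs $(\Theta_\eps,v_\eps)$ as given, as \cite{WLX} does, can skip
Lemmas \ref{markov} and \ref{key}. The proof just given shows that these pairs converge on each $I_r$.
The limits agree on overlaps, and so define $(\Theta^*,v^*)$ a.e.\ by the countable cover. Letting
$\eps\downarrow0$ in $u^{t,x}_\eps=\Theta_\eps X^{t,x}_\eps+v_\eps$ on each $I_r\cap[t,T)$, with the help of
\eqref{product}, gives the identity of Step 2. Step 3 is unchanged.
\end{remark}

It remains to decide when the statement of \cite{WLX} holds in its original form.

\begin{theorem}\label{sharp}
Let {\rm(H1)--(H2)} hold and let Problem (M-SLQ) be open-loop solvable. The following are equivalent.
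\begin{itemize}
\item[\rm(i)] Problem (M-SLQ) is weakly closed-loop solvable.
\item[\rm(ii)] $\sup_{0\le t\le T'}\|U^t\|<\infty$ for every $T'<T$.
\item[\rm(iii)] The convergence \eqref{conv} holds with $I=[0,T']$ for every $T'<T$, and $(\Theta^*,v^*)$ is
an optimal weak strategy on every $[t,T)$.
\end{itemize}
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (iii). The numbers $\delta(\|U^t\|)$, $t\le T'$, have a lower bound $\delta_0>0$. So the
finitely many intervals $I_{k\delta_0}$ with $0\le k\delta_0\le T'$ cover $[0,T']$. Now apply Theorems
\ref{main} and \ref{limit}.

(iii) $\Rightarrow$ (i) is immediate.

(i) $\Rightarrow$ (ii). Let $(\Theta,v)$ be an optimal weak strategy on $[0,T)$, with outcomes $u^x$ and states
$X^x$. Let $\Xi$ and $\Psi$ be the matrices with columns $u^{e_k}-u^0$ and $X^{e_k}-X^0$. On $[0,T']$,
\[
d\Psi=\tilde A\Psi\,ds+\tilde C\Psi\,dW,\qquad\Psi(0)=\mathrm{Id},
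\]
where $\tilde A=A+B\Theta\in L^1$ and $\tilde C=C+D\Theta\in L^2$ in every regime. By Liouville's formula,
\[
\det\Psi(t)=\exp\Big\{\int_0^t\tr\big(\tilde A-\tfrac12\tilde C^2\big)ds+\int_0^t\tr\tilde C\,dW\Big\}>0 .
\]
Hence $\Gamma_i(t)=\E[\one_{\{\alpha(t)=i\}}\Psi(t)\Psi(t)^\top]$ is positive definite. It is continuous in
$t$, by \eqref{chain} and dominated convergence. So there is $\gamma>0$ with
$\Gamma_i(t)\ge\gamma\,\mathrm{Id}$ for all $t\le T'$ and $i\in\cS$.

Fix $t\le T'$. The restriction of $u^x$ to $[t,T]$ is optimal for $(t,X^x(t))$. By \eqref{normal}, the
restriction of $\Xi e_k$ solves $M_tw+L_t\Psi(t)e_k=0$. Its projection onto $(\ker M_t)^\perp$ solves the same
equation, and so equals $U^t\Psi(t)e_k$ by Lemma \ref{markov}(i). Put
$N_i=\E[\int_t^T(U^t)^\top U^t\,ds\mid\alpha(t)=i]\ge0$. By Lemma \ref{markov}(ii) and the Markov property,
\[
\|\Xi\|^2\ \ge\ \|U^t\Psi(t)\|^2=\sum_i\tr\big(N_i\Gamma_i(t)\big)\ \ge\ \gamma\sum_i\tr N_i
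\ \ge\ \gamma\|U^t\|^2 .
\]
The left side does not depend on $t$, which proves (ii).
\end{proof}

\section{Examples}

In Example \ref{counter}, for $t<1$, a control is optimal exactly when $\int_t^1u\,ds=-x$. The Cauchy--Schwarz
inequality gives $U^t=-\one_{[t,1)}/(1-t)$, and clearly $U^t=0$ for $t\ge1$. So
$\Theta^*(s,i)=-\one_{[0,1)}(s)/(1-s)$ and $v^*=0$. Since $\|U^t\|^2=1/(1-t)$ for $t<1$, condition (ii) of
Theorem \ref{sharp} fails, as it must. There can even be infinitely many singular times in a compact
subinterval of $[0,T)$.

\begin{example}
Let $T=2$ and $t_k=1-2^{-k}$, and let $B$ be the indicator function of $\bigcup_{k\ge0}[t_{2k},t_{2k+1})$.
Consider $dX=Bu\,ds$ with cost $\E\int_t^2(1-B)X^2ds$. For $t<1$, it is optimal to steer the state to zero by
the end of the current or next interval on which $B=1$, and to keep it there. For $t\ge1$, every control is
optimal. So the problem is open-loop solvable. For $t\in[t_{2k},t_{2k+1})$ we get, as above,
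$U^t=-\one_{[t,t_{2k+1})}/(t_{2k+1}-t)$. Therefore
\[
\Theta^*(s,i)=-\frac1{t_{2k+1}-s},\qquad s\in[t_{2k},t_{2k+1}),\quad k\ge0 .
\]
\end{example}

Our last example recomputes \cite[Example 5.1]{WLX} without a Riccati or backward equation.

\begin{example}
Let $T=1$, $\cS=\{1,2\}$ and $H(s)=\exp\{\int_0^s\sqrt{2\alpha}\,dW-2\int_0^s\alpha\,dr\}$. Consider
\[
dX=\Big(-\alpha X+u+\frac{H}{\sqrt{1-s}}\Big)ds+\sqrt{2\alpha}\,X\,dW,\qquad J(t,x;u)=\E X(1)^2 .
\]
Writing $X=Hy$ and $u=Hz$ turns the state equation into $\dot y=z+(1-s)^{-1/2}$. The cost is therefore zero
exactly when $\int_t^1z\,ds=-x/H(t)-2\sqrt{1-t}$. Since $H^2$ is a martingale,
$\|u\|^2=\E[H(1)^2\int_t^1z^2ds]$, and this is least when $z$ is constant in time. Thus
\[
U^t(s)=-\frac{H(s)}{(1-t)H(t)},\qquad u^{0,0}=-2H,\qquad X^{0,0}(s)=2\big(1-s-\sqrt{1-s}\big)H(s).
\]
Theorem \ref{main} gives
\[
\Theta^*(s,i)=-\frac1{1-s},\qquad v^*(s)=-\frac{2H(s)}{\sqrt{1-s}},
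\]
in agreement with \cite{WLX}. Here $\|U^t\|^2=1/(1-t)$ is locally bounded on $[0,T)$, so this strategy is weak
by Theorem \ref{sharp}.
\end{example}

\section{Conclusions}

Under (H1)--(H2), the least-norm optimal controls of an open-loop solvable problem are generated by a single
linear feedback. This follows from their time consistency, the Markov property and Lebesgue's differentiation
theorem. The feedback is square-integrable on an interval to the right of each time, and on these intervals it
is the limit of the perturbed feedbacks. It may be singular before the terminal time, which is why
\cite[Theorem 4.4]{WLX} needs correction. That theorem holds in its original form precisely when $\|U^t\|$ is
locally bounded on $[0,T)$.

\end{document}
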